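# Multirate normal and skew-Hermitian splitting methods: how often each term must be solved

Claude

*Autonomous unpublished manuscript*

**Abstract**

Splitting methods of HSS type solve with each part of the coefficient matrix once per sweep. We consider a positive definite sum of $d\ge2$ normal matrices, which need not commute, with spectra in known rectangles symmetric about the real axis. The $j$th term may be used in $k_j$ shifted solves. We show that the number of correct digits which a deterministic method can guarantee in all dimensions is, up to absolute constants, the root of one scalar equation. The constants do not depend on $d$, the rectangles or the $k_j$. A multirate iteration attains the bound. The matching lower bound allows an adaptively chosen order of the terms and arbitrary functions of them. When no rectangle is small compared with the coercivity constant, the least total number of solves follows a cube-root law in the widths and a square-root law in the heights.

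**Keywords:** Normal matrix; Skew-Hermitian matrix; Splitting iteration method; Multirate iteration; Lower complexity bound.

## 1 Introduction

We consider the linear system

$$Ax=b,\qquad A=N_1+\dots+N_d\in\mathbb C^{n\times n},\quad d\ge2, \tag{1}$$

where shifted systems with each $N_j$ are easy to solve. For $A=N+S$, with $N$ normal and $S$ skew-Hermitian, Toutounian and Hezari [12] studied the ANSS iteration

$$\begin{cases}(\alpha I+N)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\ (\beta I+S)x^{(k+1)}=(\beta I-N)x^{(k+\frac12)}+b.\end{cases} \tag{2}$$

It contains the HSS and NSS methods of Bai, Golub and Ng [2, 3] and the asymmetric method of Li, Huang and Liu [7]. Its analysis uses a rectangle containing the spectrum of $N$ and the singular values of $S$, but no eigenvectors.

The second parameter in (2) allows the two parts to be treated differently. When there are many parts of different sizes, one can also solve with some more often than with others. We ask what accuracy spectral information guarantees for a given number of solves with each part.

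Several cases have been studied. The resolvent splittings in [4, 8, 11] allow three or more terms but use each once per iteration. Sliding methods separate the costs of two terms [6], and a recursive version treats several terms with constants depending on their number [5]. For sums of convex functions with equal smoothness constants, Woodworth and Srebro [13] found the order of the deterministic complexity. We know of no matching bounds for unequal terms that are uniform in $d$, even in the Hermitian case.

Suppose that $N_j$ is normal with spectrum in

$$\Omega_j=[\gamma_j,\gamma_j+M_j]+\mathrm i[-\eta_j,\eta_j],\qquad M_j+\eta_j>0,\qquad \mu=\sum_j\gamma_j>0. \tag{3}$$

This includes Hermitian and skew-Hermitian terms. Put

$$\psi_j(h)=M_j\sinh^2h+\eta_j\sinh h,\qquad \tilde\psi_j=\min\Big\{\psi_j,\sum_{l\ne j}\psi_l\Big\}.$$

For integer budgets $k_j\ge1$, let $\Lambda(k)$ be the positive root of

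$$\sum_{j=1}^d\tilde\psi_j(\Lambda/k_j)=\mu. \tag{4}$$

We prove that the best worst-case error of a deterministic method, in units of $\|b\|/\mu$, lies between $e^{-C(1+\Lambda(k))}$ and $e^{-\Lambda(k)/8}$, where $C$ is absolute. The worst case includes all dimensions $n$.

If also $M_j+\eta_j\ge\mu$ for all $j$, the least total number of solves for a small error $\varepsilon$ is of order $\mathcal K\ln(1/\varepsilon)$, where

$$\mathcal K=\min_i\Bigg\{\frac1{\sqrt\mu}\Big(\sum_{j\ne i}M_j^{1/3}\Big)^{3/2}+\frac1\mu\Big(\sum_{j\ne i}\eta_j^{1/2}\Big)^2\Bigg\}. \tag{5}$$

The restriction to deterministic methods matters, since random orders can be faster [13].

The upper bound uses an estimate function in the sense of Nesterov [10]. The lower bound uses the rotation argument of [9] and, for terms with comparable budgets, the chains and rounds of [1, 13]. The main new step is Lemma 2.6. It shows that terms with widely different budgets contribute additively to (4), even when the method chooses their order adaptively.

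Section 2 gives the iteration and proves its optimality. Section 3 contains an example, and Section 4 concludes.

## 2 The MNSS Method

Norms are Euclidean or spectral, and $C$ denotes absolute constants that may change from line to line. An input is *admissible* if each $N_j$ is normal with spectrum in $\Omega_j$.

A *method* is a deterministic algorithm that knows $b$ and the rectangles and learns about the matrices through *visits*. During a visit to $N_j$, it may repeatedly choose a vector $v$ and a function $f$ and receive $f(N_j)v$. This includes shifted solves and products with $N_j$ or $N_j^*$. All choices may depend on earlier answers, and other computation is free. The total number of requests must be bounded independently of $n$.

We write $m_j$ for the number of visits to $N_j$ in a run. The *error* of a method with output $\tilde x$ is the supremum of $\mu\|\tilde x-A^{-1}b\|/\|b\|$ over all dimensions and admissible inputs. The infimum of the errors of methods that always satisfy $m_j\le k_j$ for all $j$ is denoted by $\mathcal E(k)$.

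**The multirate NSS (MNSS) iteration method.** Choose $L>0$, real $c_j$ and $r_j>0$, and put $c=\sum c_j$ and $R=\sum r_j$. Start with $\theta_j=0$ and $w_j=0$. Arrange the $K=\sum k_j$ numbers $(i-\frac12)/k_j$, $1\le i\le k_j$, in nondecreasing order.

For $t=1,\dots,K$, let $j$ be the term to which the $t$th number belongs. Increase $\theta_j$ by $2L/k_j$, and set

$$X=\sum_lr_le^{\theta_l},\qquad Y=\sum_lr_le^{-\theta_l}.$$

Compute $x^{(t)}$ and the new $w_j$ from

$$\begin{cases}w_j=w_j^{\rm old}+(1-e^{-2L/k_j})(x^{(t)}-w_j^{\rm old}),\\[1mm] \displaystyle\sum_l(N_l-c_lI)w_l+cx^{(t)}+\frac Yc\sum_lr_le^{\theta_l}(w_l-x^{(t)})=b.\end{cases} \tag{6}$$

If the vectors $w_l$ and $N_lw_l$ are stored, a step costs one solve with a real shift of $N_j$, plus vector operations. In the limiting case $d=2$, $XY=c^2$, the second equation has the form $(\alpha I+N_1)w_1=(\alpha I-N_2)w_2+b$, a half-step of (2).

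We need seven lemmas. The first two concern the upper bound.

**Lemma 2.1.** *Suppose that $\|N_j-c_jI\|\le r_j$ for all $j$, and that $\sqrt{XY}<c$ initially and after every step. Then (6) is uniquely solvable and*

$$\|x^{(K)}-A^{-1}b\|\le\frac{e^{-L}\|b\|}{2(c-R)}.$$

*Proof.* Write $E_j=N_j-c_jI$ and $Q_j(x,y)=r_j\|x\|^2-\|y\|^2/r_j$. On the affine space $cx+\sum y_l=b$, define

$$F_0=\sum_lQ_l(x,y_l),\qquad F_t=F_{t-1}+\delta_tQ_j(x-x^{(t)},y_j-E_jx^{(t)}),$$

where $\delta_t>0$ is the increase of $e^{\theta_j}$ in step $t$. At $x^*=A^{-1}b$, $y_l=E_lx^*$, every summand is nonnegative.

By the first equation in (6), $F_t$ differs by a constant from $\sum e^{\theta_l}Q_l(x-w_l,y_l-E_lw_l)$. Maximizing this over the $y_l$ gives

$$\sum_lr_le^{\theta_l}\|x-w_l\|^2-\frac1Y\Big\|b-cx-\sum_lE_lw_l\Big\|^2 .$$

Since $XY<c^2$, the function $F_t$ is strictly concave. The second equation in (6) says that its maximizer has $x=x^{(t)}$. There the last summand of $F_t$ is nonpositive, so $\max F_t\le\max F_{t-1}$.

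This also proves solvability. Let $x^{(t)}$ solve the homogeneous equations, in which $b$ and the old $w_l$ vanish. Apply the same argument with $F_{t-1}$ replaced by its quadratic part. The resulting function has maximum at most zero and is nonnegative at the origin. Its maximizer is therefore the origin, and $x^{(t)}=0$.

Finally, $\max F_0=R\|b\|^2/(c^2-R^2)$, and at the end all $\theta_l$ equal $2L$. Hence

$$0\le\frac{R\|b\|^2}{c^2-R^2}-e^{2L}\frac{c^2-R^2}{R}\|x^*-x^{(K)}\|^2.$$

The result follows from $R/(c+R)\le\frac12$. □

**Lemma 2.2.** *If $\sum\tilde\psi_j(h_j)=\mu$, then either $\sum\psi_j(h_j)=\mu$, or there is an $i$ such that*

$$\sum_{j\ne i}\psi_j(\max\{h_i,h_j\})\le\mu .$$

*Proof.* If the first alternative fails, choose $i$ with the largest $h_i$ among those satisfying $\tilde\psi_i(h_i)<\psi_i(h_i)$. A term with $h_j>h_i$ contributes $\tilde\psi_j(h_j)$. The others together contribute at most $\sum_{l\ne i}\psi_l(h_i)=\tilde\psi_i(h_i)$. □

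For the lower bound, we construct the matrices while the method runs. A *model* has a finite set of coordinates, each with an integer position, and a vector $\hat b$ supported at positions $\le s_0$. These are fixed in advance. Given the visited terms $j_1,j_2,\dots$, it produces *cuts* $s_0\le s_1\le\dots\le s^*$ and admissible matrices $\hat N_j$ such that:

(i) $\hat N_{j_t}$ has no entry joining a position $\le s_t$ to a position $>s_t$;

(ii) $s_t$ and the restriction of $\hat N_{j_t}$ to positions $\le s_t$ depend only on $j_1,\dots,j_t$.

We call $s_t$ a cut of the term $j_t$.

**Lemma 2.3.** *Suppose that, for every sequence of visits within a given budget, the part of $(\sum\hat N_j)^{-1}\hat b$ at positions $>s^*$ has norm at least $\epsilon\|\hat b\|/\mu$. Then every method that keeps to this budget has error at least $\epsilon$.*

*Proof.* Add one spare coordinate for each possible request and one for the output. Extend $\hat N_j$ to them by $\gamma_jI$. We choose a unitary matrix $U$ column by column and use $N_j=U\hat N_jU^*$ and $b=U\hat b$.

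First fix the columns at positions $\le s_0$. At visit $t$, fix those at positions $\le s_t$. If a requested vector $v$ is outside the span of the fixed columns, fix a spare column so as to include it. By (i) and (ii), the answer $Uf(\hat N_{j_t})U^*v$ is then determined.

Treat the output in the same way and complete $U$. The method makes the same run on the resulting input, and its output is orthogonal to all columns at positions $>s^*$. □

In our models, each $\hat N_j-\gamma_jI$ is real and is either skew-symmetric (type $\nu=1$) or positive semidefinite (type $\nu=2$). It is admissible if its norm is at most

$$a_j=\eta_j\quad(\nu=1),\qquad a_j=M_j\quad(\nu=2).$$

We say that a number $a$ *carries* $\omega>0$ if $a\ge2\omega$ in type 1, or $a\ge4\omega^2/\mu$ in type 2.

**Lemma 2.4.** *A method has error at least $\frac12(1+\mu/\omega)^{-6k-4}$, where $k\ge0$, if either of the following holds.*

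*(a) For some $j$, both $a_j$ and $\sum_{l\ne j}a_l$ carry $\omega$, possibly in different types, and always $m_j\le k$.*

*(b) For one type and a set $J$ with $a=\sum_Ja_j$, the number $a/3$ carries $\omega$, each $j\in J$ has $a_j<a/3$, and always $\sum_Ja_jm_j\le ak$.*

*Proof.* Use positions $0,\dots,\lfloor3k\rfloor+2$, with $\hat b=e_0$. According to its type, edge $s$ is the matrix

$$\omega(e_se_{s+1}^T-e_{s+1}e_s^T)\qquad\text{or}\qquad\frac{\omega^2}{\mu}(e_s-e_{s+1})(e_s-e_{s+1})^T .$$

Each edge is shared by a set of terms in proportion to their $a_l$.

In case (a), give the even edges to $j$ and the odd edges to the other terms. The $i$th visit to $j$ has cut $2i-1$. Any other visit has as its cut twice the number of preceding visits to $j$.

In case (b), divide the visits into rounds $0,1,\dots$. A round ends when the distinct members of $J$ visited in it have total size at least $a/3$. At most $3k$ rounds are completed. All visits in round $s$ have cut $s$. Edge $s$ goes to the members of $J$ not visited in that round, whose total size exceeds $a/3$.

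In both cases the norm bounds, (i) and (ii) hold. They still hold after we multiply the first and last rows and columns of each $\hat N_j-\gamma_jI$ by $\tau=\sqrt{\mu/(\mu+\omega)}$.

In each edge of type 2, insert the unknown $\omega(x_s-x_{s+1})/\mu$, with an end coordinate multiplied by $\tau$. The system becomes tridiagonal, of order $m$ with $3\le m\le6k+5$. Its diagonal is $\mu$, and its off-diagonal pairs are $\pm\omega$, except that the two outer pairs are $\pm\tau\omega$.

Since $\tau^2\omega^2\le\mu\omega$, the three-term recurrence bounds the leading minor of order $1\le i<m$ by $\mu(\mu+\omega)^{i-1}$. It bounds the determinant by $2\mu^2(\mu+\omega)^{m-2}$. Cramer's rule gives

$$\mu|x_{\rm last}|\ge\frac{\mu\tau^2\omega^{m-1}}{2\mu^2(\mu+\omega)^{m-2}}=\frac12(1+\mu/\omega)^{-(m-1)} .$$

Now apply Lemma 2.3. □

For widely different budgets, we replace the sites of this chain by larger blocks. A *cell* consists of a real skew-symmetric matrix $S$ and real vectors $z,u,v$ such that

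$$Sz=v-u,\qquad u^Tz=v^Tz=1,\qquad\mu\|z\|^2\le1. \tag{7}$$

**Lemma 2.5.** *Given cells $(S_i,z_i,u_i,v_i)$, $1\le i\le T$, suppose that*

$$(\mu I+S_i)x_i+u_i\xi_i'-v_i\xi_{i-1}=0, \tag{8}$$

*where $\xi_i=u_i^Tx_i$ and $\xi_i'=v_{i+1}^Tx_{i+1}$, with $\xi_0=1$ and $\xi_T'=0$. Then $|u_T^Tx_T|\ge2^{-T}$.*

*Proof.* Multiply (8) by $x_i^T$ and sum over the last cells. This gives $\xi_i\xi_i'=\mu\sum_{l>i}\|x_l\|^2$. Hence $W_i=\xi_i+\xi_i'$ satisfies $W_0\ge1$ and $W_{i-1}^2\ge4\mu\|x_i\|^2$. Multiplying (8) by $z_i^T$ gives

$$|W_{i-1}-W_i|=\mu|z_i^Tx_i|\le\sqrt\mu\,\|x_i\|\le\tfrac12|W_{i-1}|.$$

Since $W_T=u_T^Tx_T$, the result follows. □

In the next lemma, each term acts on its own length scale and is switched off near its cuts. What is lost there is made up by terms on finer scales.

**Lemma 2.6.** *There is an absolute power of two $h_0\le1/32$ with the following property. Fix a type $\nu$. Let $J$ be a set of terms with $0<a_j\le\sum_{l\ne j}a_l$, and let $h_j\le h_0$, $j\in J$, be powers of two such that*

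$$W=\sum_Ja_jh_j^\nu\ge\mu/8.$$

*Put $\pi_j=a_jh_j^\nu/W$. Every method that always satisfies $\sum_J\pi_jh_jm_j\le\Lambda$ has error at least $e^{-C(1+\Lambda)}$.*

*Proof.* **Step 1: levels and scales.** Put $\zeta=2^{-25}$. Starting at zero, fill $[0,1]$ with intervals of lengths $\pi_j$, in nondecreasing order of $h_j$. For $p\ge0$, let $f_{pj}$ be the fraction of $(2^{-p-1},2^{-p}]$ occupied by term $j$. Thus

$$\sum_jf_{pj}=1,\qquad\sum_p2^{-p-1}f_{pj}=\pi_j.$$

Let $q$ be the first level at which some $f_{qj_0}\ge\zeta$. It exists because a single term fills every sufficiently late level. From now on we use only the pairs $(p,j)$ with $p<q$ and $f_{pj}>0$, together with $(q,j_0)$. Define

$$\vartheta=\frac{16^q}{h_{j_0}},\qquad \ell_{pj}=\frac{\vartheta h_j}{16^p},\qquad\lambda_p=\max_j\ell_{pj},\qquad V_p=\zeta\,2^{-p-10}\mu\Big(\frac{\vartheta}{16^p}\Big)^\nu .$$

The scales $\ell_{pj}$ are powers of two, and

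$$\ell_{qj_0}=1,\qquad\lambda_{p+1}\le\ell_{pj}/16,\qquad\lambda_0\le h_0\vartheta. \tag{9}$$

From $W\ge\mu/8$ and $f_{qj_0}\ge\zeta$ we obtain

$$\sum_pf_{pj}V_p\ell_{pj}^{-\nu}\le\zeta a_j/64,\qquad V_q\le a_{j_0}/64. \tag{10}$$

**Step 2: cuts.** Let $\sigma=\lfloor c_*\vartheta\rfloor$, where the absolute constant $c_*$ is chosen in Step 6. We require $h_0\le c_*/20$, so that $\sigma\ge c_*\vartheta/2\ge10\lambda_0$.

Use $T=\lfloor4\vartheta\Lambda/(\zeta\sigma)\rfloor+2$ consecutive windows, each with local positions $1,\dots,7\sigma$. Call the local positions $3\sigma+1,\dots,4\sigma$ *active*. Number the active positions of all windows consecutively, starting at zero.

Put $\Delta_j=\zeta^{-1}\sum_pf_{pj}\ell_{pj}$, with an empty sum equal to zero. Then

$$\Delta_{j_0}\ge1,\qquad \Delta_j\le2\zeta^{-1}\vartheta\pi_jh_j\quad(j\in J).$$

Start a real clock at zero. At a visit to $j$, advance it by $\Delta_j$, put the cut at the active position numbered by its integer part, and advance it by $\Delta_j$ again.

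The clock never exceeds $4\vartheta\Lambda/\zeta$, so the last window has no cut. A cut of $j_0$ is never a cut of another term.

Fix a window. For $p<q$, call a position *good for $(p,j)$* if its distance from every cut of $j$ and from both ends of the window exceeds $5\ell_{pj}$. Let $\Gamma_{pj}$ be the diagonal projection onto these positions. Let $D_p(s)$ be the sum of $f_{pj}$ over those $j$ with a cut within $5\ell_{pj}$ of $s$. For every interval $\mathcal I$ of $\lambda_p$ positions,

$$\sum_{s\in\mathcal I}D_p(s)\le132\,\zeta\lambda_p. \tag{11}$$

Indeed, the relevant cuts have clock readings in an interval of length $11\lambda_p$. By the clock rule, the sum of $f_{pj}\ell_{pj}$ over all but the first of them is at most $11\zeta\lambda_p$. The first adds at most $\zeta\lambda_p$, because $p<q$. Each cut affects at most $11\ell_{pj}$ positions, which proves (11).

**Step 3: decomposition of a smooth profile.** Let $\nabla$ be the forward difference on $\ell^2(\mathbb Z)$, and let $B_\ell$ be convolution with $(\ell-|s|)_+/\ell^2$. The first two differences of this kernel have $\ell^1$ norms $2/\ell$ and $4/\ell^2$. Its Fourier multiplier lies in $[0,1]$. The inequality $1-\cos s\phi\le s^2(1-\cos\phi)$ gives

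$$\|(I-B_\ell)y\|\le\ell^2\|\nabla^2y\|.$$

Fix a smooth function $\Phi$ that vanishes outside $[1,6]$ and equals one on $[2,5]$. Put $g_0(s)=\Phi(s/\sigma)$ and

$$P_p=\sum_jf_{pj}B_{\ell_{pj}}\Gamma_{pj},\qquad g_{p+1}=(I-P_p)g_p\quad(p<q),\qquad P_q=I.$$

We claim that

$$g_0=\sum_{p=0}^qP_pg_p,\qquad\sum_{p=0}^q\frac{\|g_p\|^2}{V_p}\le\frac{C\sigma}{V_0}. \tag{12}$$

The identity telescopes. For the inequality, set

$$X_p=\|g_p\|,\qquad Y_p=\lambda_p^2\|\nabla^2g_p\|,\qquad Z_p=\sum_jf_{pj}\|(I-\Gamma_{pj})g_p\|.$$

Each $g_p$ is supported within $2\lambda_0$ of $[\sigma,6\sigma]$, so it vanishes at the positions excluded by the ends of the window. On an interval of length $\lambda$,

$$\max y^2\le2\lambda^{-1}\sum y^2+2\lambda\sum(\nabla y)^2.$$

Using Jensen's inequality, (11) and $\lambda_p^2\|\nabla g_p\|^2\le X_pY_p$, we find

$$Z_p^2\le\sum_sD_p(s)g_p(s)^2\le264\,\zeta(X_p+Y_p)^2 .$$

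Thus $Z_p\le(X_p+Y_p)/256$. Moreover,

$$g_{p+1}=\sum_jf_{pj}\big[(I-B_{\ell_{pj}})g_p+B_{\ell_{pj}}(I-\Gamma_{pj})g_p\big].$$

By (9), this gives

$$X_{p+1}\le Y_p+Z_p,\qquad Y_{p+1}\le(Y_p+4Z_p)/256.$$

Hence $U_p=X_p/256+Y_p$ satisfies $U_{p+1}\le7U_p/256$. Since $U_0\le C\sqrt\sigma$ and $V_0/V_p\le512^p$, the $p$th summand in (12) is at most $C(98/256)^p\sigma/V_0$. This proves the claim.

**Step 4: cells of type 1.** In each window use coordinates $(p,s)$, $0\le p\le q$, where $(p,s)$ has position $s$. Let $D$ be the skew-symmetric matrix given by $(Dy)(s)=y(s+1)-y(s-1)$ on the window. Put

$$G=[\sqrt{V_0}P_0,\dots,\sqrt{V_q}P_q],\qquad S=G^TDG,\qquad z=(g_p/\sqrt{V_p})_{p=0}^q .$$

Write $y^-$ and $y^+$ for the parts of $y$ at positions $\le3\sigma$ and $>3\sigma$, and set

$$v=G^T(Dg_0)^-,\qquad u=-G^T(Dg_0)^+.$$

By (12), $Gz=g_0$, so $Sz=v-u$. Telescoping gives $v^Tz=u^Tz=g_0(3\sigma)g_0(3\sigma+1)=1$. Also $\|G\|^2\le2V_0$ and $\|Dg_0\|^2\le C/\sigma$. Therefore

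$$\mu\|z\|^2\le C\sigma/\vartheta,\qquad\|u\|^2+\|v\|^2\le C\mu\vartheta/\sigma. \tag{13}$$

We must distribute $S$ among the terms. Its $(q,q)$ block is $V_qD$. Give edge $s$ of this block to $j_0$, unless $s$ is a cut of $j_0$. In that case, share it among the other terms in proportion to $a_l$. This respects (i) and (ii). By (10) and $a_{j_0}\le\sum_{l\ne j_0}a_l$, it adds at most $a_l/16$ to the norm of any term $l$.

For the other blocks, write $G=\sum_\chi\varphi_\chi e_\chi^T$ as a sum over *atoms* $\chi=(p,j,s)$. Here $e_\chi$ is the unit vector of coordinate $(p,s)$.

- For $p<q$, an atom is present when $s$ is good for $(p,j)$, and $\varphi_\chi=\sqrt{V_p}f_{pj}B_{\ell_{pj}}e_s$.
- For $p=q$, an atom is present at every $s$, and $\varphi_\chi=\sqrt{V_q}e_s$.

An unordered pair of atoms contributes

$$(\varphi_\chi^TD\varphi_{\chi'})(e_\chi e_{\chi'}^T-e_{\chi'}e_\chi^T)$$

to $S$. Call $s+5\ell_{pj}$ the *deadline* of an atom. Unless both atoms are at level $q$, give their contribution to the term of the atom with the later deadline. Break ties by a fixed rule.

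Atoms with scales $\ell,\ell'$ interact only if their positions differ by less than $\ell+\ell'$. If $\ell'\le\ell/2$, the atom with scale $\ell$ therefore has the later deadline. So the owner's scale is at least its partner's, and no cut of the owner separates their positions. This proves (i).

Now suppose that $j$ is visited with cut $s_t$. An atom of $j$ with $p<q$ and position $\le s_t$ can be present only if its deadline is less than $s_t$. The partners in the pairs it owns have no later deadlines. Since all future cuts are at least $s_t$, the presence of all these atoms is already decided. This proves (ii).

The contributions owned by $(p,j)$ sum to a matrix $Z-Z^T$. The absolute values of the entries of $Z$ are bounded by the entries of

$$\sqrt{V_p}f_{pj}\,|B_{\ell_{pj}}D|\,[\sqrt{V_p}P_p,\dots,\sqrt{V_q}P_q],$$

where $|\cdot|$ is taken entrywise. Hence $\|Z-Z^T\|\le12f_{pj}V_p/\ell_{pj}$. By (10), the whole share of term $j$ has norm at most $a_j/2$.

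**Step 5: cells of type 2.** Use one coordinate at each position, and now let $\nabla$ denote the incidence matrix of the finite path. Let $F$ be the block row consisting of $\sqrt{V_q}I$ and the matrices $\sqrt{V_pf_{pj}}B_{\ell_{pj}}\Gamma_{pj}$ with $p<q$. The matrix of the window is $H=\nabla^TFF^T\nabla$.

Distribute the edges of $V_q\nabla^T\nabla$ as in Step 4. Give term $j$ the matrices

$$V_pf_{pj}\nabla^TB_{\ell_{pj}}\Gamma_{pj}B_{\ell_{pj}}\nabla,$$

whose norms are at most $4V_pf_{pj}/\ell_{pj}^2$. Each is a sum of positive semidefinite matrices supported within $\ell_{pj}$ of a good position. Thus (i) and (ii) hold. By (10), the share of term $j$ again has norm at most $a_j/2$.

Let $y$ have blocks $g_q/\sqrt{V_q}$ and $\sqrt{f_{pj}/V_p}\,g_p$. By (12), $Fy=g_0$ and $\|y\|^2\le C\sigma/V_0$. With $\tau=(\mu\vartheta)^{-1/2}$, put

$$S=\sqrt\mu\begin{pmatrix}0&\nabla^TF\\-F^T\nabla&0\end{pmatrix},\qquad z=\begin{pmatrix}\tau\mathbf 1\\-y/(\tau\sqrt\mu)\end{pmatrix},$$

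$$v=\begin{pmatrix}-(\nabla^Tg_0)^-/\tau\\0\end{pmatrix},\qquad u=\begin{pmatrix}(\nabla^Tg_0)^+/\tau\\0\end{pmatrix}.$$

Since $\nabla\mathbf1=0$, the equalities in (7) hold, and so does (13). The second block of coordinates is auxiliary. Eliminating it from $\mu I+S$ gives $\mu I+H$.

**Step 6: joining the cells.** The constants in (13) do not depend on $c_*$ or $h_0$. Choose $c_*$ so small that $\mu\|z\|^2\le1$. Then

$$\|u\|^2+\|v\|^2\le C\mu,\qquad T\le C(1+\Lambda).$$

The vectors $u$ and $v$ do not depend on the cuts, because all positions within $\lambda_0+1$ of $[\sigma,2\sigma]\cup[5\sigma,6\sigma]$ are good. The support of $v$ precedes the active positions, and that of $u$ follows them.

View $u_i,v_i$ as vectors of the whole model. In type 1, join consecutive windows by $u_iv_{i+1}^T-v_{i+1}u_i^T$. In type 2, use $(u_i-v_{i+1})(u_i-v_{i+1})^T$. These matrices cross no cut and have disjoint supports, so their sum has norm at most $C\mu$.

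Share this sum among all terms in proportion to $a_j$. Since $\sum a_j\ge\mu/(8h_0)$, each share has norm at most $a_j/2$ when $h_0$ is a sufficiently small absolute constant. The model is then admissible.

Take $\hat b=v_1$. In type 1, the resulting system is (8). In type 2, insert the scalar cell $S=0$, $z=\mu^{-1/2}$, $u=v=\sqrt\mu$ between consecutive windows. Eliminating these cells and the auxiliary coordinates from (8) gives our system.

In both cases, Lemma 2.5 shows that the solution has norm at least $4^{-T}/\|u\|$ on the last window. By Lemma 2.3, the error is at least

$$\frac{4^{-T}\mu}{\|u\|\|v\|}\ge e^{-C(1+\Lambda)}.\qquad\square$$

**Lemma 2.7.** *Let $h_j>0$ and $\sum\tilde\psi_j(h_j)=\mu$. There is a probability vector $\pi$ with the following properties.*

*(a) If $\Lambda\ge0$ and all $h_j\le1+\Lambda$, then every method that always satisfies $\sum\pi_jh_jm_j\le\Lambda$ has error at least $e^{-C(1+\Lambda)}$.*

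*(b) If all $h_j\le1$, then $\pi_j\le C\tilde\psi_j(h_j)/\mu$.*

*Proof.* Suppose first that $\tilde\psi_j(h_j)\ge\mu/8$ for some $j$, and concentrate $\pi$ at $j$. Then (b) holds. Both $a_j$ and $\sum_{l\ne j}a_l$ carry $\omega=\mu/(32\sinh h_j)$ in suitable types. Since $1+32\sinh h_j\le e^{32h_j}$, Lemma 2.4(a) with $k=\Lambda/h_j$ proves (a).

Otherwise, discard any term with $M_j>\sum_{l\ne j}M_l$ or $\eta_j>\sum_{l\ne j}\eta_l$. At most two terms are discarded, and the remaining ones have $\tilde\psi_j=\psi_j$. For one type, the remaining terms therefore satisfy

$$\sum a_j\sinh^\nu h_j\ge3\mu/8.$$

Suppose that those with $h_j\ge h_0$ contribute at least $\mu/8$. Then, for some integer $i\ge1$, the set $J$ of those with $ih_0\le h_j<(i+1)h_0$ contributes at least $2^{-i-3}\mu$. Consequently,

$$a=\sum_Ja_j\ge2^{-i-3}e^{-4ih_0}\mu\ge e^{-3i}\mu.$$

Thus $a/3$ carries $\omega=e^{-3i}\mu/12$, and $\ln(1+\mu/\omega)\le6i$.

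If some $j\in J$ has $a_j\ge a/3$, concentrate $\pi$ there and use Lemma 2.4(a). Otherwise take $\pi_j=a_j/a$ on $J$ and use Lemma 2.4(b). In both cases we may take $k=\Lambda/(ih_0)$, and (a) follows from $i\le(1+\Lambda)/h_0$. If all $h_j\le1$, then $i\le1/h_0$, and (b) follows from $\pi_j\le3a_j/a$.

In the last case, the set $J$ of remaining terms with $h_j<h_0$ and $a_j>0$ satisfies $\sum_Ja_jh_j^\nu\ge\mu/8$. Take $\pi_j$ proportional to $a_jh_j^\nu$ on $J$, which gives (b). Rounding these $h_j$ up to powers of two increases each $\pi_jh_j$ by a factor of at most eight. Lemma 2.6 then gives (a). □

We can now prove the main result.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every $d\ge2$, all rectangles (3) and all integer budgets $k_j\ge1$,*

$$e^{-C(1+\Lambda(k))}\le\mathcal E(k)\le e^{-\Lambda(k)/8},$$

*where $\Lambda(k)$ is the root of (4). The MNSS iteration achieves the upper bound with one shifted solve per visit. It does so also for non-normal $N_j$ whose fields of values lie in $\Omega_j$.*

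*Proof.* Write $\Lambda=\Lambda(k)$. The lower bound is Lemma 2.7(a) with $h_j=\Lambda/k_j$.

For the upper bound, take $L=\Lambda/8$ and

$$c_j=\gamma_j+\frac{M_j}2+\frac{\eta_j}{\sinh t_j},\qquad r_j=\frac{M_j}2+\eta_j\coth t_j,$$

with $t_j>0$ chosen below. Estimating the Hermitian and skew-Hermitian parts separately gives $\|N_j-c_jI\|\le r_j$, without using normality. Furthermore,

$$r_j\cosh t_j-c_j\le\psi_j(t_j)-\gamma_j,\qquad r_j-c_j=\eta_j\tanh(t_j/2)-\gamma_j. \tag{14}$$

For every real $\phi$,

$$\sqrt{XY}\le\tfrac12(Xe^{-\phi}+Ye^{\phi})=\sum_jr_j\cosh(\theta_j-\phi). \tag{15}$$

The order of the steps ensures that, at any moment, some $\phi$ satisfies $|\theta_j-\phi|\le L/k_j$ for all $j$. By convexity, $\psi_j(h/s)\le\psi_j(h)/s$ for $s\ge1$.

Apply Lemma 2.2 with $h_j=\Lambda/k_j$. In its first alternative, take $t_j=L/k_j$. Then (14) and (15) give $\sqrt{XY}\le c-7\mu/8$.

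In its second alternative, take

$$t_i=\frac{\mu}{\mu+2\eta_i},\qquad t_j=\frac{2L}{\min\{k_i,k_j\}}\quad(j\ne i),$$

and use $\phi=\theta_i$ in (15). For $j\neq i$ we have $|\theta_j-\theta_i|\le t_j$. Also $\sum_{j\ne i}\psi_j(t_j)\le\mu/4$ and $\eta_i\tanh(t_i/2)\le\mu/4$. Thus $\sqrt{XY}\le c-\mu/2$.

In both cases $c-R\ge\mu/2$, and Lemma 2.1 completes the proof. □

**Theorem 2.2.** *Suppose also that $M_j+\eta_j\ge\mu$ for all $j$, and let $\varepsilon>0$ be smaller than a suitable absolute constant. The least total number of visits with which a method can have error at most $\varepsilon$ lies between $C^{-1}\mathcal K\ln(1/\varepsilon)$ and $C\mathcal K\ln(1/\varepsilon)$, with $\mathcal K$ as in (5). The method may allocate its visits adaptively.*

*Proof.* Choose $i$ attaining the minimum in (5). For $j\ne i$, put

$$n_j=\frac{M_j^{1/3}}{\sqrt\mu}\Big(\sum_{l\ne i}M_l^{1/3}\Big)^{1/2}+\frac{\eta_j^{1/2}}\mu\sum_{l\ne i}\eta_l^{1/2}, \tag{16}$$

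and let $n_i=\max_{j\ne i}n_j$. Then $n_j\ge1$ and $\sum n_j\le2\mathcal K$.

Each of $\sum_{j\ne i}M_j/n_j^2$ and $\sum_{j\ne i}\eta_j/n_j$ is at most $\mu$. It follows that $\sum_{j\ne i}\psi_j(1/n_j)\le3\mu$, and hence $\sum_j\tilde\psi_j(1/n_j)\le6\mu$. The budgets $k_j=\lceil48n_j\ln(1/\varepsilon)\rceil$ therefore give $\Lambda(k)\ge8\ln(1/\varepsilon)$. Theorem 2.1 gives the upper bound.

For the lower bound, define $h_j$ by $h_j\tilde\psi_j(h_j)=\tau$, and choose $\tau$ so that $\sum\tilde\psi_j(h_j)=\mu$. Since $\tilde\psi_j(1)>\mu$, all $h_j<1$. Lemma 2.2 provides an $i$ with

$$\sum_{j\ne i}(M_jh_j^2+\eta_jh_j)\le\mu.$$

Hölder's inequality gives $\mathcal K\le2\sum_j1/h_j=2\mu/\tau$. By Lemma 2.7(b), a method with at most $K$ visits satisfies

$$\sum\pi_jh_jm_j\le C\tau K/\mu\le CK/\mathcal K.$$

By Lemma 2.7(a), its error is at least $e^{-C(1+K/\mathcal K)}$. This proves the lower bound. □

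One term is absent from (5). Its size does not matter if it is visited as often as the most frequently visited of the others.

For $A=H+S$, with the spectrum of $H$ in $[\mu,\mu+M]$ and $\|S\|\le\eta$, where $M,\eta\ge\mu$, formula (5) becomes $\min\{\sqrt{M/\mu},\eta/\mu\}$. The first quantity is the usual order of HSS. The second is the order given by the bound of [12] for (2) with $\alpha=\eta$ and $\beta=\eta+2\mu$. Thus the second ANSS parameter lets us choose which term is omitted.

## 3 Example

The counts in this section follow from the theorems and are not numerical measurements. Consider

$$\mu u+\sum_{j=1}^dj^{-2}\Big[-\partial_j(\kappa_j\partial_ju)+\tfrac12\big(q_j\partial_ju+\partial_j(q_ju)\big)\Big]=f$$

with homogeneous Dirichlet conditions, $d\ge3$, and variable coefficients satisfying $0\le\kappa_j\le1$ and $|q_j|\le q$.

Use centered differences with mesh width $\Delta$, and let $N_j$ be the $j$th directional part plus $(\mu/d)I$. Shifted solves with $N_j$ are tridiagonal, and the $N_j$ generally do not commute. Their fields of values lie in the rectangles (3) with

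$$\gamma_j=\mu/d,\qquad M_j=M/j^2,\qquad\eta_j=\eta/j^2,$$

where $M=4/\Delta^2$ and $\eta=q/\Delta$. Suppose that $M+\eta\ge d^2\mu$. For these rectangles, the numbers of solves per digit have the following orders.

| Count | Order |
|---|---|
| Best method with equal budgets | $d\sqrt{M/\mu}+d\,\eta/\mu$ |
| MNSS with frequencies (16), optimal for the class | $\sqrt d\,\sqrt{M/\mu}+(\ln d)^2\eta/\mu$ |
| Sum of the separate counts $\sqrt{M_j/\mu}+\eta_j/\mu$ | $\ln d\,\sqrt{M/\mu}+\eta/\mu$ |

The gain over equal budgets is unbounded as $d$ grows. The last row is what a complete separation of the costs would give. By Theorem 2.2, no deterministic method attains it uniformly in $d$. The lower bounds concern the whole class with these rectangles, and a particular discretization may be easier.

## 4 Conclusion

For positive definite sums of normal matrices with spectra in the rectangles (3), equation (4) determines, up to absolute constants, how many digits any allocation of shifted solves can guarantee. The MNSS iteration achieves this with an order fixed in advance. Among deterministic methods, variable shifts, Krylov acceleration and adaptive ordering can improve the worst-case number of digits only by absolute constants.

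The constant in the lower bound is large, and we have not tried to optimize it. The results count exact solves and do not cover randomized methods or the use of further structure, such as commutativity.
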